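# Consistency of Weighted Hough Regression Forests, and a Limit on the Number of Pooled Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu et al. (2016) proved that their averaging regression forest is consistent for uniform features and a bounded regression function. They left open the two variants that pool the leaf votes, with static or dynamical weights, and predict by mean shift. We treat all three, assuming that the dynamical weights come from a bounded matching score on the feature vectors. Suppose that the stopping rules allow $\ell_n$ leaves, with $\ell_n\to\infty$ and $\ell_n/n\to0$, and that the other tree parameters are fixed. For a fixed number of trees, the weighted mean of the votes is consistent in probability for every distribution with integrable labels, even without data splitting. For bounded labels with a continuous conditional density, and under a bandwidth condition, mean shift is consistent for the conditional mode when $\ell_n^{o(1)}$ trees are pooled. This number cannot be raised to any fixed power. For each $\varepsilon>0$ we give tree parameters, a slowly growing depth and a distribution with uniform features for which every information-gain tree is consistent, but pooling $\ell_n^{\varepsilon}$ or more of them is not.

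## 1 Introduction

Regression forests used in pose estimation often predict by voting. The labels stored in the leaves reached by a query are pooled, possibly reweighted, and searched for a mode (Gall and Lempitsky 2013; Shotton et al. 2013). Xu et al. (2016) describe three predictors built on the same trees. Baseline-M averages the leaf means. Baseline-S runs mean shift on the pooled votes. DHand does the same after weighting each vote by its similarity to the query.

Their Theorem 1 gives mean-square consistency of Baseline-M for uniform features, a bounded regression function and square-integrable labels. It requires separate examples for growing the trees and for filling the leaves. The analysis of Baseline-S and DHand is posed there as an open problem.

This paper makes three contributions, under conditions stated in Sect. 2.4.

- **Universal consistency.** For a fixed number of trees, the weighted mean of the votes is consistent under all three weightings, for every distribution with integrable labels. Ties between feature values are broken at random. Convergence in probability needs no data splitting, and with data splitting a finite second moment gives mean-square convergence (Theorem 1).
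- **Mode seeking.** Baseline-S and DHand are consistent for the conditional mode, for bounded labels with a continuous conditional density and a suitable bandwidth. The number of trees may grow subpolynomially in the permitted number of leaves (Theorem 2).
- **A limit on pooling.** No fixed power can replace "subpolynomially". For suitable parameters and slowly growing depth, adding trees turns a consistent forest into an inconsistent one. The example has uniform features and uses the information gain of Xu et al. (Theorem 3).

### 1.1 Related Work

The trees descend from those of Denil et al. (2014), whose consistency theorem assumes a feature density bounded above and below, a bounded regression function and data splitting. Biau et al. (2008) obtain universal consistency for simpler randomized ensembles, and Scornet et al. (2015) treat Breiman's forest for additive models. Chen and Wang (2023) study strong consistency of a multinomial variant. Bladt and Lemvig (2026) prove weak, strong and uniform consistency for forests with data splitting, assuming a continuous feature density bounded away from zero. Forest estimates of conditional distributions are analyzed by Meinshausen (2006) and by Elie-Dit-Cosaque and Maume-Deschamps (2022). These results do not cover query-dependent weights inside a leaf, or mean shift on pooled votes.

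The mean of the pooled votes is the kernel forest estimate of Scornet (2016). He proves that it is consistent with infinitely many centred or uniform trees, whose splits ignore the data. Theorem 3 shows that the corresponding statement can fail for greedy splits.

Several ideas in our proofs are borrowed.

- Cell shrinkage combines the single-candidate argument of Denil et al. (2014) with the median-tree argument in Devroye et al. (1996, Ch. 20).
- Counting partitions as a substitute for data splitting follows Lugosi and Nobel (1996). See Leboeuf et al. (2020) for related counts for trees.
- Convergence of moments uses the condition of Stone (1977).
- The passage from a density estimate to its mode follows Parzen (1962). Searching among sample points is due to Devroye (1979).
- The counterexample uses the familiar blindness of greedy splits to pure interactions, and the pigeonhole lemma of Pliss (1972).

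## 2 The Regression Forest Models

### 2.1 Training Data: Structure Data and Estimation Data

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R^q$. Write $\mu$ for the law of $X$, $r(x)=\mathbb E[Y\mid X=x]$, and $D_n$ for the first $n$ examples.

Each tree has a set $U$ of structure examples and a set $E$ of estimation examples. We allow three schemes.

1. The sample is randomly halved into $U$ and $E$, independently for each tree. This is the scheme of Xu et al.
2. One random halving is shared by all trees.
3. Both $U$ and $E$ are the whole sample.

Each coordinate of each example, including the query, carries an independent uniform mark. Values and thresholds are compared lexicographically as (value, mark) pairs. This matters only for features with atoms, where some convention is needed. Otherwise, for a single Bernoulli feature, all values sampled at the root equal 1 with probability bounded away from zero when their number is fixed, and the tree below stops there.

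### 2.2 The Split Criteria

Fix $p\in(0,1)$. At a node with $n_A$ structure examples, draw $s\sim1+\mathrm{Binomial}(d-1,p)$ and choose $s$ distinct candidate features uniformly. For each candidate, sample $\min(m_n,n_A)$ of these examples without replacement, where $m_n\ge1$.

The selected test $\{x_j\le t\}$ must use a candidate feature $j$, with $t$ between the smallest and largest sampled values of that feature, inclusive. Subject to this, it may be chosen by any measurable rule based on the structure data and the random draws at the node. Xu et al. draw thresholds at random and maximize the Gaussian information gain

$$H(S)-\frac{|S_l|}{|S|}H(S_l)-\frac{|S_r|}{|S|}H(S_r),\qquad H(S)=\tfrac12\ln\det\Sigma(S),\tag{1}$$

or a balanced version of it. Here $S$ is the set of structure examples in the node, $S_l$ and $S_r$ are its two parts, and $\Sigma$ is the empirical covariance of the labels.

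A tree has at most $\lceil\log_2L_n\rceil$ levels, where $2\le L_n\le\infty$. A node also becomes a leaf if it has no structure example, or if the selected test would leave a child with fewer than $k_n$ estimation examples, where $1\le k_n\le n/3$. Put

$$\ell_n=\min(L_n,\;n/k_n),\qquad K_n=n/\ell_n .$$

Every tree has at most $\ell_n$ leaves.

### 2.3 Prediction

There are $Z_n$ trees. Let $A_j(x)$ be the leaf of tree $j$ containing $x$, and let $V_j(x)$ index its estimation examples. Their labels are the *votes*. Given weights $w_{ji}>0$, define

$$\nu_n(x)=\frac{\sum_j\sum_{i\in V_j(x)}w_{ji}\,\delta_{Y_i}}{\sum_j\sum_{i\in V_j(x)}w_{ji}},\qquad r_n(x)=\int y\,\nu_n(x)(dy).$$

Baseline-M is $r_n$ with $w_{ji}=1/|V_j(x)|$.

#### 2.3.1 Static and Dynamical Weights

Baseline-S uses $w_{ji}=1$. DHand uses

$$w_{ji}=\frac{c_s}{c_s+C^*-C(x,X_i)},$$

where $c_s>0$ is fixed, $C$ is a matching score, and $C^*$ is its largest value among the votes. We assume that $C$ is a bounded measurable function of the two feature vectors. This holds, for instance, when the descriptors used for matching are among the features.

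For all three weightings, the weights within a leaf are nondecreasing in $C(x,X_i)$, and their ratios are at most $\Gamma=1+(\sup C-\inf C)/c_s$. For Baseline-S and DHand they lie in $[1/\Gamma,1]$.

Let $\kappa(y)=\varrho(\|y\|^2)$ be a Lipschitz probability density with $\varrho$ convex and nonincreasing. The Gaussian and Epanechnikov kernels qualify. With $\kappa_h(y)=h^{-q}\kappa(y/h)$, put

$$f_n(z\mid x)=\int\kappa_{h_n}(y-z)\,\nu_n(x)(dy).$$

A mean-shift step replaces $z$ by the mean of the votes with weights $-w_{ji}\varrho'(\|Y_i-z\|^2/h_n^2)$. It does not decrease $f_n$ (Comaniciu and Meer 2002). Start at a vote where $f_n$ is largest, take any number of steps, and call the result $z_n(x)$. We use only that $z_n(x)$ lies in the convex hull of the votes and that

$$f_n(z_n(x)\mid x)\ge f_n(Y_i\mid x)\quad\text{for every vote }Y_i.\tag{2}$$

The best of the runs started from all the votes also has these properties.

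### 2.4 Theoretical Analysis

Our growth condition is

$$K_n\to\infty,\qquad m_n\log(2Z_n)=o(\log\ell_n).\tag{G}$$

It forces $\ell_n\to\infty$. Theorems 1 and 2 hold for every selection rule of Sect. 2.2 and, unless stated otherwise, for all three data schemes.

**Theorem 1** *Assume (G) with $Z_n=Z$ fixed, and use any of the three weightings. Let $(X,Y)$ have any distribution.*

*(a) For every measurable real function $g$ with $\mathbb E|g(Y)|<\infty$ and every $\varepsilon>0$,*

$$\mathbb P\Big(\Big|\int g\,d\nu_n(X)-\mathbb E[g(Y)\mid X]\Big|>\varepsilon\ \Big|\ D_n\Big)\to0\quad\text{almost surely.}$$

*(b) Under scheme 1 or 2, if $a\ge1$ and $\mathbb E\|Y\|^a<\infty$, then $\mathbb E\|r_n(X)-r(X)\|^a\to0$. For Baseline-M this holds for any sequence $Z_n$, provided that $K_n\to\infty$ and $m_n=o(\log\ell_n)$.*

Xu et al. take $m_n$ fixed, $L_n\to\infty$, $L_n/n\to0$ and $k_n/n\to0$. These conditions imply (G) for fixed $Z$. Part (b) with $a=2$ therefore contains their theorem, and removes both uniformity of $X$ and boundedness of $r$.

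For mode seeking we assume the following.

**(D)** $Y$ takes values in a compact convex set $\mathcal Y$ and has a conditional density $f(\cdot\mid x)$. For $\mu$-almost every $x$, this density is continuous on $\mathbb R^q$, and $\sup_y|f(y\mid x')-f(y\mid x)|\to0$ as $x'\to x$.

Let $\mathcal M(x)$ be the set of maximizers of $f(\cdot\mid x)$. The law $\mu$ remains arbitrary.

**Theorem 2** *Assume (G), (D), $h_n\to0$ and $K_nh_n^q/\log(K_nZ_n)\to\infty$. For Baseline-S and DHand, and every $\varepsilon>0$,*

$$\mathbb P\Big(\sup_{z\in\mathcal Y}|f_n(z\mid X)-f(z\mid X)|+\operatorname{dist}\big(z_n(X),\mathcal M(X)\big)>\varepsilon\ \Big|\ D_n\Big)\to0\quad\text{almost surely.}$$

For fixed $m_n$, condition (G) allows $Z_n=\ell_n^{o(1)}$. The next result shows that the exponent cannot be improved.

**Theorem 3** *Let $d=3$, $q=1$, $k_n=1$, $h_n=n^{-1/2}$ and $m_n=m$, and use scheme 1. For each candidate feature draw $m$ independent thresholds uniformly from the sampled range, and select the test maximizing (1).*

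*For every $\varepsilon>0$ there exist $p\in(0,1)$, an integer $m$, a distribution satisfying (D) with $X$ uniform on $[0,1]^3$, and a sequence $L_n\to\infty$ with $L_n=O(n^{1/4})$, with the following property. Whenever $Z_n\ge L_n^\varepsilon$, the Baseline-S weights give*

$$\limsup_{n\to\infty}\ \mathbb P\Big(\operatorname{dist}\big(z_n(X),\mathcal M(X)\big)\ge1\ \text{ and }\ |r_n(X)-r(X)|\ge\tfrac1{16}\Big)>0 .$$

The same example applies to DHand with a constant matching score. It meets all the hypotheses of Xu et al., so Baseline-M is consistent on these very trees. By Theorem 2, so is mean shift on one tree or on $L_n^{o(1)}$ trees.

The failure arises because pooling weights each tree by the size of its leaf. A rare tree that never cuts two relevant features can have a leaf large enough to outvote the others. In Theorem 3, $p$ and $m$ depend on $\varepsilon$, and the sequence $L_n$ that we construct grows very slowly.

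The proofs are in the appendix.

## 3 Conclusion and Outlook

For a fixed number of trees, the vote distribution in the forest of Xu et al. is universally consistent under static weights and under dynamical weights computed from the features. Under (D) and a bandwidth condition, mode seeking is consistent with subpolynomially many trees, and it can fail with polynomially many.

We do not claim that the conditions on $m_n$ and $h_n$ are necessary. Our results concern one forest, and composing two forests into a pose pipeline needs further analysis. It would also be useful to find the critical exponent of $Z_n$ for given $d$, $p$ and $m$.

## Appendix: Proofs of the Main Theorems

We usually drop the index $n$. Let $F_j$ be the distribution function of feature $j$. Replace each value $x_j$, with mark $\xi_j$, by $F_j(x_j-)+\xi_j(F_j(x_j)-F_j(x_j-))$. The new coordinate is uniform, and the quantile function recovers the old one almost surely (Rüschendorf 2009). This preserves the tests outside a null set, and it preserves the conditional law of $Y$. It also preserves (D), since quantile functions have countably many discontinuities. We may therefore assume that $X\in[0,1]^d$ has uniform marginals.

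Write $\mu_U,\mu_E$ for the empirical feature distributions of a tree, and note that $|U|,|E|\ge n/3$. Write $|A|_j$ for the $j$th side length of a box $A$. When one tree is considered, we omit its index.

Call a sequence of events *negligible* if its probabilities are $O(n^{-3})$. Under (G) we have $Z=n^{o(1)}$. Hence $Z$ times the conditional probability of a negligible event, given $D_n$, has summable expectation and tends to zero almost surely.

We first establish three intermediate results.

**Proposition 1** *Under (G), $Z\,\mathbb P(\operatorname{diam}A(X)>\eta\mid D_n)\to0$ almost surely for each $\eta>0$.*

*Proof* By the Vapnik–Chervonenkis inequality, outside a negligible event $\mu_U$ and $\mu_E$ are within $n^{-1/3}$ of $\mu$ on every box. Condition on data and index sets with this property. Put $T=\lfloor\frac16\log_2\ell\rfloor$, which is below the depth cap for large $n$.

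Consider a node $A$, a candidate feature and a number $b\ge1$. An admissible threshold can leave a child with at most $b$ structure examples only if some sampled value has rank at most $b$ or at least $n_A-b$. There are at most $3b$ such ranks, so this has probability at most

$$3mb/n_A.\tag{3}$$

A child with fewer than $k$ estimation examples has $\mu_U$-mass at most $3/\ell+2n^{-1/3}\le5\ell^{-1/3}$. By (3), a node $A$ of depth less than $T$ becomes a leaf with probability at most $15dm\ell^{-1/3}/\mu_U(A)$. There are fewer than $2^T$ such nodes. The leaves of depth less than $T$ therefore have expected total $\mu_U$-mass at most $15dm\ell^{-1/6}$.

Fix a feature $j$, and let $W_t$ be the sum of $\mu_U(A)|A|_j$ over the nodes of depth $t$. Splitting a node never increases its contribution. Let $\pi=(1-p)^{d-1}$, and suppose that $n_A\ge8m$. By (3) with $b=n_A/(8m)$, with probability at least $\pi/(2d)$ the only candidate is $j$ and every admissible threshold gives each child a fraction at least $1/(8m)$ of the structure examples. The contribution is then multiplied by at most $1-1/(8m)$. Nodes with $n_A<8m$ contribute at most $24m/n$ each. Thus

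$$\mathbb EW_{t+1}\le\Big(1-\frac{\pi}{16dm}\Big)\mathbb EW_t+\frac{24m2^t}{n}.$$

The tree truncated at depth $T$ has at most $2^T$ cells, so replacing $\mu_U$ by $\mu$ on them costs at most $2^Tn^{-1/3}\le\ell^{-1/6}$. Altogether,

$$\mathbb E|A(X)|_j\le e^{-\pi T/(16dm)}+O(m\ell^{-1/6}),$$

which is $o(1/Z)$ by (G). Sum over $j$ and apply Markov's inequality. ∎

**Lemma 1** *There is $c_1=c_1(d)$ with the following property. Given $N$ points and $1\le b\le N$, there are at most $\exp(c_1b\log(eN/b))$ families of subsets of these points that can be cut out by at most $b$ leaves of an axis-parallel tree.*

*Proof* The paths from the root to the chosen leaves have at most $b-1$ branching nodes and at most $2b-1$ unbranched stretches. On each stretch, keep only the tightest cut for each feature and each side. The chosen leaves are then leaves of a tree with $t\le5db$ leaves.

Specify the shape of this tree, its split features, which leaves are chosen, and the number of points in each leaf. There are at most $(8d)^t\binom{N+t}{t}$ possibilities. They determine the allocation of the points recursively, since each left child receives a known number of points, namely those lowest in the split feature. Sum over $t$. ∎

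For a class of sets with shatter coefficient $S(N)$, the Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation above $\zeta$ by $8S(N)e^{-N\zeta^2/32}$ (Devroye et al. 1996, Theorem 12.5). Let $\mu'$ be the empirical law of between $n/3$ and $n$ independent points from $\mu$. Let $G$ range over unions of at most $b$ leaves of a tree. Lemma 1 gives

$$\mathbb P\big(\sup_G|\mu'(G)-\mu(G)|>\zeta\big)\le8\exp\big(c_1b\log(en/b)-n\zeta^2/96\big).\tag{4}$$

For $b=\ell=o(n)$ and fixed $\zeta$, this event is negligible. The leaves with fewer than $\eta K$ estimation examples have total $\mu_E$-mass at most $3\eta$. Hence

$$\limsup_n\mathbb P(|V(X)|<\eta K\mid D_n)\le3\eta\quad\text{almost surely.}\tag{5}$$

The next proposition transfers a concentration bound from fixed sets of examples to the leaf chosen by the tree. The event being bounded may depend on the query, as dynamical weights require.

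**Proposition 2** *Assume (G). For each query $x$ and index set $I$, let $\mathcal B_n(x,I)$ be an event determined measurably by $x$ and $(X_i,Y_i)_{i\in I}$. Suppose that, for all large $n$ and all $x$ and $I$,*

$$\mathbb P(\mathcal B_n(x,I)\mid X_1,\dots,X_n)\le e^{-\beta_n(|I|+K)},\qquad\text{where }\ \beta_nK/\log(KZ)\to\infty .$$

*Then $Z\,\mathbb P(\mathcal B_n(X,V(X))\mid D_n)\to0$ almost surely.*

*Proof* Fix a small $\eta>0$ and put $\zeta=\eta/Z$, so that $\zeta^3n\ge\sqrt n$ for large $n$. Draw $n$ further independent queries. Condition on them, on the training features, and on $U$ and $E$.

Call a cell with estimation indices $I$ *faulty* if $\mathcal B_n(x,I)$ occurs for more than a fraction $\zeta$ of the queries $x$ in it. For a fixed cell, Markov's inequality bounds the probability of this by $e^{-\beta(|I|+K)/2}$ for large $n$. Fixed disjoint cells are faulty independently.

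Consider families of $b\le\ell$ leaves containing $v$ estimation examples in total, with $w=v+bK>\zeta^3n$. A fixed family is entirely faulty with probability at most $e^{-\beta w/2}$. Since $b\le w/K\le2n$, Lemma 1, applied to all $2n$ points, bounds the number of families by

$$\exp\big(c_1(w/K)\log(2eK/\zeta^3)\big)\le e^{\beta w/4}.$$

As $w\ge K\ge e$, we have $(w/K)\log K\ge\log w\ge\frac12\log n$. Thus $\beta w/\log n\to\infty$ uniformly. Summing over $b$ and $v$ shows that, outside a negligible event, the faulty leaves of the actual tree satisfy $v+bK\le\zeta^3n$.

Their union then consists of at most $\zeta^3n$ leaves and has $\mu_E$-mass at most $3\zeta^3$. Apply (4) with $b=\zeta^3n$ to the estimation examples and to the queries. If $\eta$ is small enough, then outside a negligible event this union contains a fraction at most $3\zeta^3+2\zeta\le3\zeta$ of the queries.

Hence $\mathcal B_n(x,V(x))$ occurs for a fraction at most $4\zeta$ of the queries. Taking expectations given $D_n$ bounds the upper limit in the statement by $4\eta$. Let $\eta\to0$ along a sequence. ∎

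We also use summation by parts. Order $I$ by decreasing $C(x,X_i)$, with ties broken by index. For numbers $u_i$, let $M_{x,I}(u)$ be the largest absolute partial sum in this order. If the positive weights $w_i$ are nonincreasing in the same order, then

$$\Big|\sum_{i\in I}w_iu_i\Big|\le(\max_iw_i)\,M_{x,I}(u).\tag{6}$$

The quantity $M_{x,I}(u)$ does not involve $C^*$, which may depend on the labels through the other trees.

### Proof of Theorem 1

(a) The measure $\nu_n$ is a convex combination of the $Z$ normalized vote distributions of the trees. It suffices to treat one of them. Its weights satisfy $\omega_i\le\Gamma/|V(X)|$.

Fix $\theta>0$. Write $g=g_1+g_2$, with $|g_1|\le B$ and $\mathbb E|g_2(Y)|\le\theta$. Let $\bar g$ and $\bar g_1$ be the corresponding conditional means. Choose a continuous $\phi$ on $[0,1]^d$ with $\mathbb E|\bar g_1(X)-\phi(X)|\le\theta$. Put

$$u_i=g_1(Y_i)-\bar g_1(X_i),\qquad e_i=g_2(Y_i)+\bar g_1(X_i)-\phi(X_i).$$

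The error equals

$$\sum_i\omega_iu_i+\sum_i\omega_i\big(\phi(X_i)-\phi(X)\big)+\sum_i\omega_ie_i+\big(\phi(X)-\bar g(X)\big).$$

For $\tau>0$, Hoeffding's maximal inequality gives

$$\mathbb P\big(M_{x,I}(u)>\tau(|I|+K)\mid X_1,\dots,X_n\big)\le2e^{-\tau^2(|I|+K)/(2B^2)}.$$

So Proposition 2 applies with a constant $\beta$. By (5) and (6), the first term is at most $\Gamma\tau(1+1/\eta)$ in absolute value, except with conditional probability $3\eta+o(1)$. Since $\tau$ and $\eta$ are arbitrary, it tends to zero in conditional probability, almost surely. The second term does so by Proposition 1.

Consider the leaves on which the average of $|e_i|$ exceeds $\sqrt\theta$. Their total $\mu_E$-mass is at most $3\theta^{-1/2}n^{-1}\sum_{i\le n}|e_i|$. By the strong law and (4), the conditional probability that the third term exceeds $\Gamma\sqrt\theta$ in absolute value has upper limit at most $6\sqrt\theta$. The fourth term exceeds $\sqrt\theta$ in absolute value with probability at most $2\sqrt\theta$. Let $\theta\to0$ along a sequence.

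(b) We claim that there is an absolute constant $c_2$ such that, for every measurable $\psi\ge0$,

$$\mathbb E\,\frac1{|V(X)|}\sum_{i\in V(X)}\psi(Y_i)\le c_2\,\mathbb E\psi(Y).\tag{7}$$

Condition on $U$ and $E$, with $1\in E$ and $n'=|E|\ge2$. By symmetry, the left side is $\mathbb E[\psi(Y_1)R]$, where $R=n'\mu(A(X_1))/|V(X_1)|$.

Grow the tree without the $k_n$ rule. This larger tree is independent of the estimation data. Condition on it and on $(X_1,Y_1)$. The leaf $A(X_1)$ is one of the nested cells on the path of $X_1$. For $u\ge4$ and $j\ge1$, let $B_j$ be the intersection of those cells whose mass exceeds $uj/n'$, if there are any. Then $\mu(B_j)\ge uj/n'$.

If $R>u$, some $B_j$ contains fewer than $j$ of the other estimation examples. That count is binomial with mean at least $uj/2\ge2j$. By Chernoff's bound, $R>u$ has conditional probability at most $\sum_{j\ge1}e^{-uj/16}$. Integrating over $u\ge4$ proves (7).

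Now write $Y=Y\mathbf 1_{\|Y\|\le B}+Y\mathbf 1_{\|Y\|>B}$. The error for the first part tends to zero in $L^a$, by (a) and boundedness. By Jensen's inequality and (7), the error for the second part has $a$th moment at most

$$2^a(Z\Gamma c_2+1)\,\mathbb E\big[\|Y\|^a\mathbf 1_{\|Y\|>B}\big].$$

Let $B\to\infty$. For Baseline-M, Jensen's inequality bounds the risk of any number of trees by the risk of one. ∎

### Proof of Theorem 2

Fix $\eta>0$. By (D), there are $F<\infty$, $\rho>0$ and a set of $\mu$-measure at least $1-\eta$ whose points $x$ have two properties.

- If $\|x'-x\|\le\rho$, then $f(\cdot\mid x')\le F$ and $\|f(\cdot\mid x')-f(\cdot\mid x)\|_\infty\le\eta$.
- If $h\le\rho$, then $\|\kappa_h*f(\cdot\mid x)-f(\cdot\mid x)\|_\infty\le\eta$.

Put $u_i(z)=\kappa_h(Y_i-z)-\mathbb E[\kappa_h(Y_i-z)\mid X_i]$, and fix $\tau>0$. Let $\mathcal B_n(x,I)$ be the event that $f(\cdot\mid X_i)\le F$ for all $i\in I$ and

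$$\sup_{z\in\mathcal Y}M_{x,I}(u(z))>\tau(|I|+K).$$

When these densities are bounded by $F$, we have $|u_i(z)|\le\kappa(0)h^{-q}$, and the conditional variance of $u_i(z)$ is at most $F\kappa(0)h^{-q}$. Each $u_i$ has Lipschitz constant $O(h^{-q-1})$. At the cost of halving $\tau$, we may therefore replace $\mathcal Y$ by a net of $O(h^{-q(q+1)})=O(K^{q+1})$ points. Bernstein's maximal inequality then gives, for some $c>0$ and large $n$,

$$\mathbb P(\mathcal B_n(x,I)\mid X_1,\dots,X_n)\le O(K^{q+1})\,e^{-2ch^q(|I|+K)}\le e^{-ch^q(|I|+K)}.$$

Apply Propositions 1 and 2, and take a union bound over the trees. Almost surely, with conditional probability tending to one, all $Z$ leaves have diameter at most $\rho$ and none of the events $\mathcal B_n(X,V_j(X))$ occurs. By (5) and Markov's inequality, at least half of these leaves hold $\eta K$ or more votes, except with conditional probability $6\eta+o(1)$.

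By (6), except with conditional probability $7\eta+o(1)$,

$$\sup_{z\in\mathcal Y}|f_n(z\mid X)-f(z\mid X)|\le\Gamma\tau\,\frac{\sum_j(|V_j(X)|+K)}{\sum_j|V_j(X)|}+2\eta\le\Gamma\tau\Big(1+\frac2\eta\Big)+2\eta .$$

Letting $\tau\to0$ and then $\eta\to0$ proves the claim about densities.

Fix $x$ as in (D) and $z^*\in\mathcal M(x)$. Since $\kappa$ is radial, nonincreasing and integrable, $\sup_{\|y\|\ge t}\kappa_h(y)\to0$ for each $t>0$. If the uniform error and $h$ are small enough, then $f_n(z^*\mid x)\ge f(z^*\mid x)/2$, so some vote lies within $t$ of $z^*$. By (2) and continuity, $f(z_n(x)\mid x)$ is then as close to $f(z^*\mid x)$ as we wish. By compactness, $z_n(x)$ is close to $\mathcal M(x)$. The required tolerances depend only on $x$, and $X$ is independent of $D_n$. The theorem follows. ∎

### Proof of Theorem 3

**Step 1: the distribution and its gain.** Let $Y=S+\Xi$, where $S\in\{-1,1\}$ and $\Xi$ is independent of $(X,S)$ with density $(1-|y|)_+$. Set

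$$\mathbb E[S\mid X=x]=r(x)=\tfrac18+\tfrac12(2x_1-1)(2x_2-1)+g(x_3),$$

where

$$g=\sum_{v\ge1}g_v,\qquad g_v(u)=\alpha_v2^{-\lfloor B_vu\rfloor}.$$

We shall choose integers $B_v\to\infty$ and amplitudes $\alpha_v>0$, with $\alpha_1\le1/32$ and $\alpha_{v+1}\le\alpha_v/2$. Then $0\le g\le1/16$, and $g$ is strictly decreasing and continuous outside a countable set. So (D) holds with $\mathcal Y=[-2,2]$. On the set

$$\mathcal N=\{x:(2x_1-1)(2x_2-1)\le-\tfrac12\},$$

which has positive volume, $r\le-1/16$ and $\mathcal M(x)=\{-1\}$.

Since $\mathbb E[Y^2\mid X]=7/6$, a cell with mean label $\bar r$ has label variance $7/6-\bar r^2$. Consider a split at relative position $\theta\in(0,1)$ along a side, with child means $\bar r_l,\bar r_r$. Its population gain is the Jensen gap of $t\mapsto-\frac12\ln(7/6-t^2)$. This function has second derivative between positive constants on $[-3/4,3/4]$, which contains the range of $r$. The gain therefore lies between $c'Q$ and $c''Q$, for absolute constants $0<c'\le c''$, where

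$$Q=\theta(1-\theta)(\bar r_l-\bar r_r)^2 .$$

Put $\lambda=c'/(3c'')$ and $\chi=1-\lambda/16$. For a split of $A$ in feature 1,

$$Q=\theta(1-\theta)\,|A|_1^2\,(\mathrm{mid}_2-\tfrac12)^2,\tag{8}$$

where $\mathrm{mid}_2$ is the midpoint of the second side. The formula for feature 2 is symmetric.

**Step 2: the parameters.** Let $\mathrm{Ent}$ be the binary entropy function in natural logarithms, and put $\sigma=101\,\mathrm{Ent}(\delta)-\ln(1-\delta)$. Take $\delta>0$ so small that

$$\delta\le\lambda/48,\qquad\chi e^{8\sigma}\le1-\lambda/32,\qquad2\sigma<\min(\varepsilon,1)\ln2 .$$

Step 6 will also require $\delta$ to be below an absolute constant.

On cells of volume bounded below, the rescaled sampled values converge in law to independent uniform variables, uniformly as the empirical error on boxes tends to zero. The relative thresholds thus have a limiting law that depends only on $m$. Their limiting marginal laws are continuous, and the thresholds become dense in $[0,1]$ in probability as $m\to\infty$.

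Call the draw at a node *full* if the following hold.

- All three features are offered.
- Each has a relative threshold in $[1/4,3/4]$ and one below $\lambda\delta/8$.
- All relative thresholds lie in $[\gamma,1-\gamma]$.

Choose $m$ large, then $\gamma>0$ small and $p<1$ close to one, so that the limiting probability of a full draw exceeds $1-\delta/2$. Choose $\Lambda$ with $(1-\gamma)^\Lambda\le1-\lambda/8$.

**Step 3: stage $v$ of the construction.** Let $P$ be the finite set of discontinuities of $g_1+\dots+g_{v-1}$. Choose $\eta\in(0,1)$ so that $\mathcal X=\{u\in[0,1]:\operatorname{dist}(u,P)>\eta\}$ has measure at least $0.99$. Choose an even integer $T_0\ge v$, large in terms of $\eta$ and the constants of Step 2. We consider trees up to depth $T_0$.

For the analysis only, we *discard* certain cells together with their descendants. The other cells are *retained*.

Discard the children of a cell if some candidate threshold has relative position outside $[\rho,1-\rho]$, or would create a side whose midpoint is within $\rho$ of $1/2$. For small $\rho$ and large $n$, the probability of any such discard is below $4^{-T_0}/2$, whatever the labels and the selection rule. To see this, first choose $\rho_1$ so that relative thresholds outside $[\rho_1,1-\rho_1]$ are sufficiently unlikely at each of the fewer than $2^{T_0}$ nodes. The midpoint condition then excludes intervals of relative length at most $4\rho/\rho_1^{T_0}$, and we take $\rho\le\rho_1$ small enough. Retained cells have volume and side lengths at least $\rho^{T_0}$.

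Call a cell a *slab* if its first two sides are $[0,1]$. Call it *clear* if the closure of its third side misses $P$. We now choose $B_v$, then $\alpha_v$, then an upper bound on $\alpha_{v+1}$, so that two properties hold for all retained clear cells $A$ and all $\theta\in[\rho,1-\rho]$.

1. For feature 3, $Q$ is within a factor 2 of $\bar g_v(A)^2(1-\theta)/\theta$, where $\bar g_v(A)$ is the mean of $g_v$ over the third side.
2. If $A$ is not a slab, every value of $Q$ for feature 3 is less than $\lambda$ times every value for one of the other two features.

For property 1, the earlier stages are constant on $A$. As $B_v\to\infty$, the share of the integral of $g_v$ lying in the right child tends to zero uniformly. The later stages have an arbitrarily small effect if $\alpha_{v+1}$ is small. For property 2, feature 3 has $Q\le\alpha_v^2$, whereas (8) gives $Q\ge\rho^{2T_0+4}$ for feature 1 or feature 2.

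Carry out all the stages, which fixes $g$. Now return to stage $v$ and take $n=n_v$ sufficiently large, with $n_v>n_{v-1}$ and $n_v\ge2^{4(T_0+1)}$.

Uniformly over boxes $A$ and $z\in\mathcal Y$, each half of the sample consistently estimates $\mathbb P(X\in A,Y\le z)$. Also

$$\frac1{|E|}\sum_{i\in E:\,X_i\in A}\kappa_h(Y_i-z)-\int_Af(z\mid x)\,dx\to0\tag{9}$$

uniformly in probability. These facts follow from the Vapnik–Chervonenkis inequality, and from Bernstein's inequality with a union bound over the traces of boxes and a net in $z$, since $nh/\log n\to\infty$.

Discard the root if these errors exceed a tolerance, which can be as small as we like for large $n$. We can ensure that the total probability of any discard is at most $4^{-T_0}$. We can also ensure that retained cells contain estimation examples, and that the draw at each retained cell is full with conditional probability at least $1-\delta$.

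Since $g$ is strictly decreasing, compactness gives a positive lower bound on $Q$ for feature 3, over retained cells and $\theta\in[\rho,1-\rho]$. Take the tolerance so small that the error in each empirical gain is at most a third of the resulting lower bound on the gain. At a full draw with retained children, the selected test then has $Q\ge\lambda\max Q>0$, the maximum being over all candidates. At such a draw:

- **(F1)** In a slab, feature 3 is selected, by (8).
- **(F2)** If feature 1 or 2 is selected, then $\theta\in[\lambda/8,1-\lambda/8]$, by (8).
- **(F3)** In a clear cell that is not a slab, feature 1 or 2 is selected, by property 2.
- **(F4)** In a clear slab, $\theta\le\delta$. Indeed, property 1 gives $\theta/(1-\theta)\le(4/\lambda)\,\theta'/(1-\theta')$ for a candidate $\theta'\le\lambda\delta/8$.

**Step 4: cells that are not slabs lose volume quickly.** Let $A^t(x)$ be the cell of depth $t$ containing $x$. Define

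$$a_t(x)=\mathbb E\big[\operatorname{vol}A^t(x)\,\mathbf 1\{\text{retained slab}\}\mid D_n\big],$$

$$b_t(x)=\mathbb E\big[\operatorname{vol}A^t(x)\,\mathbf 1\{\text{retained, not a slab}\}\mid D_n\big].$$

The quantity $a_t(x)$ is nonincreasing in $t$ and depends on $x$ only through $x_3$.

By (F2) and the choice of $\Lambda$, a full draw with retained children multiplies $\operatorname{vol}(A)|A|_3^\Lambda$ by at most $1-\lambda/8$. No draw increases this quantity. Its conditional expectation at depth $t$, restricted to retained cells, is therefore at most $\chi^t$.

Let $x_3\in\mathcal X$. A cell that contains $x$ and is not clear has $|A|_3>\eta$. By (F1)–(F3),

$$b_{t+1}(x)\le\chi b_t(x)+\delta a_t(x)+\eta^{-\Lambda}\chi^t .$$

Since $b_0=0$, for $T\le T_0$ we get

$$b_T(x)\le\delta\sum_{t<T}\chi^{T-1-t}a_t(x)+\eta^{-\Lambda}T\chi^{T-1}.\tag{10}$$

**Step 5: slabs lose volume slowly.** Let $\mathbb P^*$ be the law obtained by conditioning the draw at each retained node, in turn, to be full. The laws of $X$, the data and the halving are unchanged. Given these, the law of the path of $X$ under $\mathbb P^*$ has density at most $(1-\delta)^{-T_0}$ with respect to its original law.

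Under $\mathbb P^*$, every retained cell is a slab, by (F1). From depth $t_1=\lceil\ln\eta/\ln(1-\gamma)\rceil$ onward its third side has length at most $\eta$, so it is clear if that side meets $\mathcal X$. As $X$ is uniform, a split at position $\theta$ reduces the log-volume of its cell by $\mathrm{Ent}(\theta)$ on average. By (F4), for large $T_0$,

$$\mathbb E^*\big[-\ln\operatorname{vol}A^{T_0}(X)\,;\ \text{retained},\ X_3\in\mathcal X\big]\le t_1\ln2+T_0\,\mathrm{Ent}(\delta)\le2T_0\,\mathrm{Ent}(\delta).$$

The path is discarded with $\mathbb P^*$-probability at most $(4(1-\delta))^{-T_0}\le0.01$. By Markov's inequality, with $\mathbb P^*$-probability at least $0.96$ we have $X_3\in\mathcal X$, and $A^{T_0}(X)$ is a retained slab of volume at least $e^{-100\,\mathrm{Ent}(\delta)T_0}$.

With probability at least $0.9$, the conditional $\mathbb P^*$-probability of this event given $(X_3,D_n)$ is at least $1/2$. In that case $X_3\in\mathcal X$ and

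$$a_{T_0}(X)\ge\tfrac12(1-\delta)^{T_0}e^{-100\,\mathrm{Ent}(\delta)T_0}\ge e^{-\sigma T_0}.\tag{11}$$

We now use Pliss's argument. Call $T$ *good* if $a_t(X)\le e^{8\sigma(T-t)}a_T(X)$ for all $t<T$. Working downward from $T_0$, cover the other values of $T$ by disjoint intervals $(t,T]$ on which $-\ln a$ increases by more than $8\sigma(T-t)$. Under (11), these intervals have total length at most $T_0/8$. So at least three quarters of the integers in $(T_0/2,T_0]$ are good.

By averaging, there is a deterministic $T=T_v$ in this range such that, with probability at least $2/3$, we have $X_3\in\mathcal X$, (11) holds and $T$ is good. This event depends only on $(X_3,D_n)$. On it, (10) and the choice of $\delta$ give, for large $T_0$,

$$a_T(X)\ge e^{-2\sigma T},\qquad b_T(X)\le(64/\lambda+1)\,\delta\,a_T(X).\tag{12}$$

Set $L_n=2^{T_v+1}$ for $n_v\le n<n_{v+1}$, and $L_n=2$ for $n<n_1$. Then $L_n\to\infty$ and $L_n=O(n^{1/4})$. At $n=n_v$ the trees are capped at depth $T$.

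**Step 6: the slabs win the vote.** Let $e(D_n)$ be the conditional probability of any discard in a tree. Except with probability $2^{-T_0}$, we have $e(D_n)\le2^{-T_0}\le\delta e^{-\sigma T_0}$. With probability tending to one, the kernel estimate based on all $n$ labels is at most 1 on $\mathcal Y$, since their density is at most $7/8$. We intersect these two events with the event of Step 5. The result has probability at least $1/2$ and is independent of $\{X\in\mathcal N\}$. Condition on $(X,D_n)$ in it.

For tree $j$, put $\Phi_j(z)=|E|^{-1}\sum_{i\in V_j(X)}\kappa_h(Y_i-z)$. Then $f_n(\cdot\mid X)$ is a positive multiple of $\sum_j\Phi_j$. Let $z\in[-2,0]$ and $|z'-1|\le\delta$. With tolerance at most $\delta\rho^{T_0}$ in (9), a retained leaf $A$ with mean $\bar r$ satisfies

$$\Phi_j(z')-\Phi_j(z)\ge\operatorname{vol}(A)(\bar r-3\delta).$$

A slab has $\bar r\ge1/8$. Hence

$$\Phi_j(z')-\Phi_j(z)\ge\begin{cases}\operatorname{vol}(A)/16&\text{for a retained slab},\\-2\operatorname{vol}(A)&\text{for any other retained leaf},\\-3&\text{if the path meets a discard.}\end{cases}\tag{13}$$

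For a small enough tolerance, the same lower bounds hold for $|E|^{-1}\sum_{i\in V_j(X)}Y_i$, and every retained slab holds a vote within $\delta$ of 1.

Given $(X,D_n)$, the trees are i.i.d. The total volume of the retained slab leaves has mean $Za_T$ and variance at most $Za_T$. By (12), $Za_T\ge2^{\varepsilon T}e^{-2\sigma T}$, which is large for large $T_0$. By Chebyshev's inequality, this total volume is at least $Za_T/2$ with probability at least $5/6$.

By Markov's inequality and (12), with probability at least $1/2$ the negative terms in (13) have total magnitude at most

$$2Z\big(2b_T+3e(D_n)\big)\le(256/\lambda+10)\,\delta\,Za_T<Za_T/32,$$

provided that $\delta$ is below an absolute constant.

With conditional probability at least $1/3$, the lower bounds in (13) therefore have positive sum. Some vote then has a larger value of $f_n$ than every point of $[-2,0]$, so $z_n(X)>0$ by (2). Likewise $r_n(X)>0$. On $\{X\in\mathcal N\}$ we have $\mathcal M(X)=\{-1\}$ and $r(X)\le-1/16$. The probability in the theorem is thus at least $\operatorname{vol}(\mathcal N)/6$ at every $n_v$. ∎
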